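# Why Practical Sharpness-Aware Minimization Stops Short of Optima: A Simple Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-Aware Minimization (SAM) moves against a gradient evaluated at distance $\rho$ from the iterate. For constant $\rho$ and smooth strongly convex objectives, Si and Yun proved a dichotomy: deterministic SAM converges at the rate $\tilde\Theta(1/T^2)$, whereas stochastic SAM has an unavoidable error of order $\rho^2$. We give a simpler proof of the full statement. The main change is in the non-convergence result. Instead of analyzing trapped iterates, we choose each sample loss to be flat where SAM evaluates its descent gradient, so that the algorithm *never moves*, whatever the step size. Both upper bounds follow in a few lines from the smoothness inequality. The shorter arguments also give more: the deterministic rate holds for the last iterate with a better condition-number dependence, and the stochastic error is tight in the curvature parameters as well as in $\rho$.

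## 1 Introduction

Flat minima of a training loss are widely associated with good generalization. SAM [7] searches for them by taking a normalized ascent step of length $\rho$ and using the gradient found there to update the original point. Implementations usually hold $\rho$ fixed, so the perturbation persists near an optimum.

Si and Yun [12] determined the cost of this choice. Their main result concerns smooth strongly convex functions and has four parts: upper and lower bounds for deterministic SAM (their Theorems 3.1 and 3.2), an upper bound for stochastic SAM (Theorem 4.1), and a non-convergence theorem (Theorem 4.2). We reprove all four under the same numbers, using only three textbook inequalities.

**Table 1.** Comparison of proofs for $\beta$-smooth, $\mu$-strongly convex functions, with $\kappa=\beta/\mu$.

| Theorem | Proof in [12] | Proof here | Gain |
|---|---|---|---|
| 3.1 | Two lemmas, a gradient threshold, four step-size cases | One inequality and a threshold | Last iterate; factor $\kappa^2$ |
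| 3.2 | Three quadratics | Same idea, one recursion | All $\kappa\ge1$ |
| 4.1 | Three more lemmas, an auxiliary ascent point, two noise regimes, four step-size cases | Two moment bounds | Smaller additive term |
| 4.2 | Virtual gradient maps and a four-case invariance check | The update is zero | Every step size; tight in $\beta,\mu$ |

### 1.1 Summary of Contributions

- For stochastic SAM, we replace the dynamical counterexample by an interval of fixed points. The same example yields the convex non-convergence theorem [12, Theorem 4.4], which originally needed a second construction and five more cases. The matching upper bound uses only the mean and second moment of the gradient error.
- For deterministic SAM, cocoercivity makes the first-order effect of the perturbation absorb its second-order cost until the gradient is small. This gives a one-step recursion for the last iterate.

### 1.2 Related Works: Existing Proofs and Borrowed Ideas

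The closest work is [12]. We keep its step sizes, its idea of separating large from small gradients, and its use of two sample losses that need not be convex. Our proof of Theorem 3.2 only condenses theirs. The two-cycle in that proof was studied by Bartlett, Long and Bousquet [5].

Dai, Ahn and Sra [6] prove a descent lemma for SAM from smoothness and convexity. Their residual is of order $\eta\rho^2$ for step size $\eta$, which gives the slower rate $\tilde O(1/T)$. Khanh et al. [8] and Adly and Le [1] treat deterministic SAM as an inexact gradient method. Oikonomou and Loizou [10] and Arata [4] give stochastic bounds under other assumptions; [4] also compares one sample's gradients before and after the ascent step. Our Theorem 4.1 applies the standard analysis of biased SGD, as in Ajalloeian and Stich [2].

Nonstationary points at which the perturbed gradient vanishes are known for deterministic SAM on nonconvex objectives; see [12, Theorem 3.5] and Park et al. [11]. We arrange this for both samples at once, on a whole interval, with a strongly convex average. We know of no later proof of the $1/T^2$ rate or of the stochastic non-convergence theorem, so [12] is our baseline.

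### 1.3 Notation

Norms are Euclidean and $[z]_+=\max\{z,0\}$. We write $f^*=\inf f$, $\delta_t=f(x_t)-f^*$, $\Delta=\delta_0$ and $g_t=\nabla f(x_t)$. The number of steps is $T\ge1$, and $\tilde O$ suppresses logarithms.

## 2 Sharpness-Aware Minimization: Setup and Intuitions

### 2.1 Deterministic and Stochastic SAM

Let $f(x)=\mathbb E\,l(x;\xi)$ on $\mathbb R^d$. For $\rho,\eta>0$, SAM draws fresh samples $\xi,\tilde\xi$ at each step and sets

$$
y_t=x_t+\rho\frac{\nabla l(x_t;\xi)}{\|\nabla l(x_t;\xi)\|},\qquad x_{t+1}=x_t-\eta\nabla l(y_t;\tilde\xi),
$$

with $0/0=0$. As in [3, 12], the samples are independent in *$n$-SAM* and equal in *$m$-SAM*. *Deterministic SAM* is the case $l(\cdot\,;\xi)=f$.

**Assumption 2.1.** At each fixed $x$, both sample gradients have mean $\nabla f(x)$ and mean squared error at most $\sigma^2$.

### 2.2 Function Classes

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz, and *$\mu$-strongly convex* if $f-\frac\mu2\|\cdot\|^2$ is convex. For $\beta$-smooth $f$ and all $x,z$, we use the following facts [9, Sections 1.2 and 2.1]:

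$$
f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac\beta2\|z-x\|^2, \tag{S}
$$

$$
\|\nabla f(z)-\nabla f(x)\|^2\le\beta\langle\nabla f(z)-\nabla f(x),z-x\rangle\quad\text{if $f$ is convex}, \tag{C}
$$

$$
\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)\quad\text{if $f$ is $\mu$-strongly convex}. \tag{PL}
$$

### 2.3 SAM as GD with an Error

Define $v_t$ by $x_{t+1}=x_t-\eta(g_t+v_t)$, and put $a=\eta\beta$. Substituting into (S) gives

$$
\delta_{t+1}\le\delta_t-\eta\left(1-\tfrac a2\right)\|g_t\|^2-\eta(1-a)\langle g_t,v_t\rangle+\tfrac{\eta a}2\|v_t\|^2. \tag{1}
$$

The dichotomy comes from the inner product. With an exact ascent direction, convexity makes it nonnegative. With a sampled direction, it can have either sign.

The step sizes in Theorems 3.1 and 4.1 of [12] both have the form

$$
\eta(\varepsilon)=\min\left\{\frac{\Lambda}{\mu T},\frac1{2\beta}\right\},\qquad \Lambda=\max\{1,\log(\Delta/\varepsilon)\},
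$$

where $\Lambda=\infty$ if $\varepsilon=0$. For $\eta=\eta(\varepsilon)$,

$$
(1-\eta\mu)^T\Delta\le\max\{e^{-\Lambda},e^{-\mu T/(2\beta)}\}\Delta\le\varepsilon+e^{-\mu T/(2\beta)}\Delta. \tag{2}
$$

## 3 Convergence Analysis of Deterministic SAM

We begin with a bound for the last iterate.

**Theorem 3.1.** *Let $f$ be $\beta$-smooth and $\mu$-strongly convex. For every $\rho>0$ and $\eta\le\frac1{2\beta}$, deterministic SAM satisfies*

$$
f(x_T)-f^*\le\max\left\{(1-\eta\mu)^T\Delta,\ \frac{\eta^2\beta^4\rho^2}{\mu}\right\}.
$$

The proof is in Appendix A.1. For $\eta=\eta(\varepsilon)$, inequality (2) turns the bound into

$$
f(x_T)-f^*\le e^{-\mu T/(2\beta)}\Delta+\varepsilon+\Lambda^2\frac{\beta^4\rho^2}{\mu^3T^2}.
$$

Taking $\varepsilon=\beta^6\rho^2/(\mu^5T^2)$ gives exactly the step size of [12, Theorem 3.1] and recovers its rate

$$
\tilde O\left(e^{-\mu T/(2\beta)}\Delta+\frac{\beta^6\rho^2}{\mu^5T^2}\right),
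$$

which was stated for the best iterate. Taking $\varepsilon=\beta^4\rho^2/(\mu^3T^2)$ improves the second term by $\kappa^2$.

Up to logarithms, the dependence on $T$ and $\rho$ cannot be improved.

**Theorem 3.2.** *For all $\beta\ge\mu>0$ and all $\rho,\eta,T,x_0$, there is a $\beta$-smooth, $\mu$-strongly convex quadratic with $\Delta\le\beta^3\rho^2/(2\mu^2)$ on which deterministic SAM satisfies*

$$
\min_{0\le t\le T}f(x_t)-f^*\ge\frac{\beta^3\rho^2}{128\mu^2T^2}.
$$

Small steps do not reach the minimizer in time, and larger steps jump over it. Appendix A.2 gives the calculation.

## 4 Convergence Analysis of Stochastic SAM

### 4.1 Strongly Convex Objectives

With sampling, the bound acquires a term that does not shrink with $\eta$. Put $s=[\sigma^2-\beta^2\rho^2]_+$.

**Theorem 4.1.** *Let $f$ be $\beta$-smooth and $\mu$-strongly convex, and let Assumption 2.1 hold. Run $n$-SAM, or run $m$-SAM with $\beta$-smooth sample losses. For every $\rho>0$ and $\eta\le\frac1{2\beta}$,*

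$$
\mathbb Ef(x_T)-f^*\le(1-\eta\mu)^T\Delta+\frac{\eta\beta s}{\mu}+\frac{5\beta^2\rho^2}{4\mu}.
$$

The proof is in Appendix B.1. The step size of [12, Theorem 4.1] is $\eta(\varepsilon)$ with $\varepsilon=\beta s/(\mu^2T)$. For this choice, (2) gives

$$
\mathbb Ef(x_T)-f^*\le\tilde O\left(e^{-\mu T/(2\beta)}\Delta+\frac{\beta s}{\mu^2T}\right)+\frac{5\beta^2\rho^2}{4\mu}.
$$

This is their bound with $5/4$ in place of $2$. The next theorem shows that $m$-SAM cannot avoid the last term.

**Theorem 4.2.** *Let $\rho,\beta,\sigma>0$, put $\lambda=\min\{\beta/5,\sigma/(2\rho)\}$, and let $0<\mu\le\lambda$. The function*

$$
f(x)=\frac\mu2x^2+\frac{\lambda\rho}5x
$$

*is the average of two $\beta$-smooth losses that satisfy Assumption 2.1 and have the following property. For every $\eta>0$ and $x_0\in[0,\rho/4]$, every run of $m$-SAM has $x_t=x_0$ for all $t$. In particular, every weighted average $\bar x$ of the iterates satisfies*

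$$
f(\bar x)-f^*\ge\frac{\lambda^2\rho^2}{50\mu}.
$$

Near the origin, one loss increases and the other decreases. The first sends the ascent step to the right, and we make it flat there. The second sends the ascent step to the left, and we make it flat there. The two flat regions are disjoint, so on each of them the other loss is free to supply the required average. Appendix B.2 writes this down.

If $\sigma>\beta\rho$, then $\lambda=\beta/5$, and the choice $\mu=\beta/5$ gives a gap of at least $\beta\rho^2/250$. This is [12, Theorem 4.2] without its restriction $\eta\le3/(10\beta)$. For any $\mu\le\beta/5$ the gap is at least $\beta^2\rho^2/(1250\mu)$, which matches the additive term of Theorem 4.1 up to a numerical constant.

### 4.2 Convex Objectives

Fix any $\rho,\beta,\sigma,C>0$ and take $\mu=\min\{\lambda,\lambda^2\rho^2/(50C)\}$ in Theorem 4.2. The objective is smooth and convex, and the gap is at least $C$. Thus the limiting gap of $m$-SAM is unbounded over this class, which is [12, Theorem 4.4]. Appendix C records consequences for other smooth classes.

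## 5 Conclusions

The dichotomy of Si and Yun follows from inequality (1), a scalar recursion on quadratics, and one example in which $m$-SAM stands still. No analysis of stochastic trajectories is needed for non-convergence. Like the original counterexample, ours uses the same sample in both steps and does not require convex sample losses. It gives no lower bound for $n$-SAM.

## A Proofs for Deterministic SAM

### A.1 Convergence (Proof of Theorem 3.1)

Here $v_t=\nabla f(y_t)-\nabla f(x_t)$, so $\|v_t\|\le\beta\rho$. Since $\|g_t\|(y_t-x_t)=\rho g_t$, inequality (C) gives $\|g_t\|\|v_t\|^2\le\beta\rho\langle g_t,v_t\rangle$. Put $\tau=\eta\beta^2\rho$. As $a\le\frac12$, inequality (1) yields

$$
\delta_{t+1}\le\delta_t-\frac\eta2\|g_t\|^2+\frac{\eta\|v_t\|^2}{2\beta\rho}\,(\tau-\|g_t\|). \tag{3}
$$

If $\|g_t\|\ge\tau$, the last term is nonpositive, and (PL) gives $\delta_{t+1}\le(1-\eta\mu)\delta_t$. Otherwise, (PL) gives $\delta_t\le\tau^2/(2\mu)$, and the last term is at most $\tau^2/(2\beta)\le\tau^2/(2\mu)$. Hence

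$$
\delta_{t+1}\le\max\{(1-\eta\mu)\delta_t,\ \tau^2/\mu\},
$$

and induction finishes the proof. ∎

### A.2 Lower Bound (Proof of Theorem 3.2)

Take $f(x)=\frac c2\|x-x^*\|^2$ with $c\in\{\mu,\beta\}$, and let $r_t=\|x_t-x^*\|$. We may prescribe $r_0$ by placing $x^*$. Whenever $r_t>0$,

$$
r_{t+1}=|r_t-\eta c(r_t+\rho)|.
$$

If $\eta\mu T\le\frac14$, take $c=\mu$ and $r_0=\kappa^{3/2}\rho$. Since $\eta\mu(r_0+\rho)\le r_0/(2T)$, induction gives $(1-\frac t{2T})r_0\le r_t\le r_0$ for $t\le T$. Thus $\delta_t\ge\beta^3\rho^2/(8\mu^2)$.

Otherwise take $c=\beta$, so that $a>\kappa/(4T)$. If $a\le1$, start at the fixed point $r_0=a\rho/(2-a)$ of the recursion. If $a>1$, start at $r_0=\kappa\rho$ and note that $r_{t+1}=(a-1)r_t+a\rho\ge a\rho$. Either way $r_t\ge\kappa\rho/(8T)$, so $\delta_t\ge\beta^3\rho^2/(128\mu^2T^2)$.

Each of these choices has $\Delta\le\beta^3\rho^2/(2\mu^2)$. ∎

## B Proofs for Stochastic SAM

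### B.1 Convergence (Proof of Theorem 4.1)

Let $\mathbb E_t$ denote expectation given $x_t$. Split the error as

$$
v_t=\begin{cases}
[\nabla l(y_t;\tilde\xi)-\nabla f(y_t)]+[\nabla f(y_t)-\nabla f(x_t)]&\text{for $n$-SAM},\\[2pt]
[\nabla l(x_t;\xi)-\nabla f(x_t)]+[\nabla l(y_t;\xi)-\nabla l(x_t;\xi)]&\text{for $m$-SAM}.
\end{cases}
$$

In each first bracket, the sample is independent of the evaluation point. That bracket therefore has mean zero and second moment at most $\sigma^2$. Each second bracket has norm at most $\beta\rho$. Consequently,

$$
\|\mathbb E_tv_t\|\le\beta\rho,\qquad \mathbb E_t\|v_t\|^2\le2\sigma^2+2\beta^2\rho^2\le2s+4\beta^2\rho^2.
$$

Take expectations in (1) and use $-\langle g_t,\mathbb E_tv_t\rangle\le\frac12(\|g_t\|^2+\beta^2\rho^2)$. The coefficient of $\eta\beta^2\rho^2$ is $\frac{1-a}2+2a\le\frac54$, so

$$
\mathbb E_t\delta_{t+1}\le\delta_t-\frac\eta2\|g_t\|^2+\eta^2\beta s+\frac54\eta\beta^2\rho^2. \tag{4}
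$$

By (PL), the first two terms on the right total at most $(1-\eta\mu)\delta_t$. Take full expectations and iterate, using $\sum_{k\ge0}(1-\eta\mu)^k=1/(\eta\mu)$. ∎

### B.2 Non-Convergence of $m$-SAM (Proof of Theorem 4.2)

Let $I=[-\rho/4,\rho/4]$, and set

$$
w=f'\ \text{ on } I-\rho,\qquad w=\lambda\rho\ \text{ on } I,\qquad w=-f'\ \text{ on } I+\rho.
$$

Extend $w$ continuously, linearly across the two gaps and by constants on the two outer rays. For a uniform sign $\xi\in\{-1,1\}$, define

$$
l(x;\xi)=f(x)+\xi\int_0^xw(z)\,dz.
$$

These two losses average to $f$.

**The losses are admissible.** We have $|f'(x)|\le\lambda(|x|+\rho/5)$. Hence $|w|\le2\lambda\rho\le\sigma$ everywhere, which gives Assumption 2.1. The same estimate gives $|f'|<\lambda\rho$ on $[-3\rho/4,3\rho/4]$. So $w$ changes by at most $2\lambda\rho$ across each gap of length $\rho/2$, and its other slopes have magnitude at most $\lambda$. Thus $w$ is $4\lambda$-Lipschitz, and each loss is smooth with constant $5\lambda\le\beta$.

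**The algorithm does not move.** Let $x\in I$. Since $|f'(x)|<\lambda\rho$, the derivative $l'(x;\xi)=f'(x)+\xi\lambda\rho$ has sign $\xi$. The ascent step therefore lands at $y\in I+\xi\rho$, where $w=-\xi f'$. At that point,

$$
l'(y;\xi)=f'(y)-\xi^2f'(y)=0.
$$

So $x$ is fixed for either sample and every step size.

For $x_0\in[0,\rho/4]$, it follows that $\bar x=x_0$ and

$$
f(\bar x)-f^*=\frac{f'(x_0)^2}{2\mu}\ge\frac{\lambda^2\rho^2}{50\mu}.\qquad ∎
$$

## C Consequences for Other Smooth Functions

Nothing here is needed for the main result. Assume $f^*>-\infty$, and write $G_T=\frac1T\sum_{t<T}\mathbb E\|g_t\|^2$.

**Gradient bounds.** Summing (3), (1) with $a=1$, and (4) gives the following three bounds, respectively.

- For deterministic SAM on smooth convex $f$ with $\eta\le\frac1{2\beta}$, we have $G_T\le\frac{2\Delta}{\eta T}+\eta\beta^3\rho^2$.
- For deterministic SAM on smooth $f$ with $\eta=\frac1\beta$, we have $G_T\le\frac{2\beta\Delta}T+\beta^2\rho^2$.
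- In the setting of Theorem 4.1 with no convexity assumption, we have $G_T\le\frac{2\Delta}{\eta T}+2\eta\beta s+\frac52\beta^2\rho^2$.

Substituting the step sizes of [12] recovers its Theorems 3.3, 3.4 and 4.3.

**Deterministic non-convergence.** The sinusoid in [12, Theorem 3.5] can be replaced by a function on which SAM is piecewise affine. Let $f'$ be the odd triangle wave of period $4\rho/3$ with

$$
f'(x)=\beta x\ \text{ on }[-\rho/3,\rho/3],\qquad f'(x)=\beta(2\rho/3-x)\ \text{ on }[\rho/3,\rho].
$$

Then $f$ is bounded, $\beta$-smooth and $(\beta\rho/3)$-Lipschitz. On $(0,2\rho/3)$ we have $f'(x)>0$ and $f'(x+\rho)=\beta(x-\rho/3)$, so

$$
x_{t+1}-\rho/3=(1-\eta\beta)(x_t-\rho/3).
$$

For $\eta\le1/\beta$, the iterates stay in this interval and converge to its midpoint. By oddness and periodicity, the same holds between any two consecutive stationary points. Hence, from all but countably many initializations, SAM converges to a point where $|f'|=\beta\rho/3$, at distance $\rho/3$ from the stationary set. This recovers [12, Theorem 3.5].
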